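# How Much Does the Triangle Inequality Help in Learning Nearest Neighbor Graphs from Noisy Distances?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mason, Tripathy and Nowak showed that the triangle inequality can save queries when a nearest neighbor graph is learned from noisy distances. We determine how large the saving can be in any fixed dimension $D$. Every dataset requires $\Omega(n+\Gamma\log(1/\delta))$ queries, where $\Gamma$ is an explicit sum with one inverse squared gap per point. This holds even for algorithms that are told the ambient normed space. One algorithm, valid for all metrics, matches the bound on every $D$-dimensional dataset, within a logarithmic factor in general and within a constant as $\delta\to0$. In that limit, the largest possible gain over ignoring the geometry is $\Theta(1)$ on the line, $\Theta(\log n)$ in the plane, and $\Theta(n^{1-2/D})$ for $D\ge3$. For uniformly random Euclidean points with $D\ge 2$, the triangle inequality gains only a factor $1+o(1)$.

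## 1 Introduction

Network delays and human similarity judgments are distances that can only be measured with noise. Finding the closest item to each of $n$ items then amounts to $n$ best-arm identification problems. Mason, Tripathy and Nowak [11] observed that the triangle inequality links these problems. Their algorithm `ANNTri` has provable gains on widely separated clusters. In experiments it improves on `ANN`, a baseline that ignores the triangle inequality, and also on methods that assume Euclidean structure.

Their cluster theorems need a separation so large that one sample distinguishes two clusters. They leave open what geometry is worth when the noise is as large as the distances. They also leave open how much is lost by assuming only a metric when the data are in fact Euclidean.

> **Problem Statement:** For a given dataset, how many noisy distance queries are needed to find its nearest neighbor graph with probability $1-\delta$? How does the answer change if the algorithm may assume nothing, the triangle inequality, or a known normed space?

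### 1.1 Related work

The closest works are [11] and its sequel [12]. The latter uses a noisy cover tree, analyzed through the expansion constant, to learn the graph in $O(n\log^2(n)\kappa)$ queries, where $\kappa$ reflects noise and geometry. Both papers compare their rates with the $n\log n$ rate of the noiseless problem [3, 14], which does not say what the noise must cost. For greedy $k$-center, [8] gives a lower bound that, like ours, has one term per point.

We use several known ideas. The lower bounds rest on the change of measure of [9], and characteristic times are as in [5]. Refining nets scale by scale is standard [1, 7], as is sampling a representative to a precision equal to its radius [10]. We also use a version of Stone's cone argument [13], Cohen's least-element lists [4], and the interleaving of runs from [2]. The three regimes in Theorem 4.6 are those of the Riesz $2$-energy of evenly spaced points [6].

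### 1.2 Main contributions

We identify the sample complexity of each individual dataset in fixed dimension (Theorems 4.2 and 4.4). No assumption is made on clustering, spread or gaps. The result also covers metrics of bounded expansion constant, where it replaces the bound of [12] by one with a matching lower bound, up to a logarithm. It follows that knowing the data to be Euclidean is worth only a dimension-dependent constant as $\delta\to0$.

We then find the exact order of the largest gain that geometry can give (Theorem 4.6). Finally, we show that on random data the triangle inequality does not even improve the leading constant (Theorem 4.7).

Section 2 fixes notation, Section 3 gives the algorithm, and Section 4 states the results.

## 2 Problem setup and summary of our approach

We identify the $n\ge3$ points of $\mathcal X$ with their indices. A query to $\{i,k\}$ returns $d_{i,k}$ plus independent, centered, $1$-subGaussian noise. Lower bounds and characteristic times refer to $N(0,1)$ noise. Throughout, $\delta\le1/4$, $\tau$ is the number of queries, $C$ is an absolute constant that may change between lines, and $B(v,t)\subseteq\mathcal X$ is a closed ball.

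As in [11], the dataset is *tie-free*: each $i$ has a unique nearest neighbor $i^*$. Let $r_i<s_i$ be the distances from $i$ to its nearest and second nearest neighbors. For $k\ne i$ put

$$g_{i,k}=d_{i,k}-r_i,\qquad \Delta_i=s_i-r_i,\qquad \Delta_{i,k}=\max\{g_{i,k},\Delta_i\}.$$

The $\Delta_{i,k}$ are the suboptimality gaps of [11]. We compare two quantities:

$$H=\sum_{k}\sum_{i\ne k}\Delta_{i,k}^{-2},\qquad\quad \Gamma=\sum_k\gamma_k^{-2},\quad\text{where }\ \gamma_k=\min_{i\ne k}\Delta_{i,k}.$$

We consider three classes of inputs:

- $\mathcal F$, all symmetric arrays of positive distances;
- $\mathcal M$, all metrics;
- $V$, all configurations of distinct points in a given finite-dimensional normed space $V$.

An algorithm is *$\delta$-correct* on a class if it returns the right graph with probability at least $1-\delta$ on every tie-free member. The *characteristic time* of $\mathcal X$ in a class $\mathcal C$ is

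$$T_{\mathcal C}(\mathcal X)=\liminf_{\delta\to0}\ \inf_{\delta\text{-correct on }\mathcal C}\ \frac{\mathbb E_{\mathcal X}\tau}{\log(1/\delta)}.$$

For $\mathcal X\subset V$ we have $T_V\le T_{\mathcal M}\le T_{\mathcal F}$. The ratio $T_{\mathcal F}/T_{\mathcal M}$ is the gain from the triangle inequality.

We will see that $T_{\mathcal F}$ has order $H$, while $T_{\mathcal M}$ and $T_V$ have order $\Gamma$. Moving point $k$ by just over $\gamma_k$ changes the graph, which gives the lower bound. For the upper bound, we merge points at scale $\varepsilon$. Each undecided point then accounts for boundedly many measurements of precision $\varepsilon$.

## 3 Algorithm

`ANNNet` works on all points at once, in *levels* of decreasing scale $\varepsilon$. It calls a routine $\mathrm{Est}(u,v,\varepsilon)$ that estimates $d_{u,v}$ to within $\varepsilon$.

**Algorithm 1: `ANNNet`**$(n,\delta)$

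1. Order the points uniformly at random and set $\mathcal A_i\leftarrow\mathcal X\setminus\{i\}$. Sample each pair $\{1,k\}$ once. Let $\varepsilon$ be the largest absolute value observed plus the width $w_0$ of Section 3.1.
2. While $U=\{i:|\mathcal A_i|>1\}$ is nonempty:
   - **(a) Cluster.** Set $c(v)\leftarrow v$ for all $v$. For each $u\in U$ in order, scan in order the earlier points $v\in U\cap\mathcal A_u$ with $c(v)=v$. At the first with $\mathrm{Est}(u,v,\varepsilon)\le2\varepsilon$, set $c(u)\leftarrow v$ and end the scan.
   - **(b) Eliminate.** For $i\in U$ and $k\in\mathcal A_i$, let $e_{i,k}=\mathrm{Est}(c(i),c(k),\varepsilon)$. Keep $k$ in $\mathcal A_i$ exactly when $e_{i,k}\le\min_{j\in\mathcal A_i}e_{i,j}+15\varepsilon$.
   - **(c)** Set $\varepsilon\leftarrow\varepsilon/2$.
3. Return the remaining element of each $\mathcal A_i$.

### 3.1 Confidence bounds on the distances

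For integers $q\ge0$ let

$$w_q=\sqrt{2^{1-q}\log\big(4n^2(q+1)^2/\delta\big)}.$$

Let $\mathcal E$ be the event that, for every pair and every $q$, the mean of the first $2^q$ samples of that pair has error at most $w_q$. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$. This event is independent of the random order.

$\mathrm{Est}(u,v,\varepsilon)$ returns that mean for the least $q$ with $w_q\le\varepsilon$, reusing samples already drawn. It returns $0$ if $u=v$. If $q\ge1$, minimality gives $2^q<4\varepsilon^{-2}\log(4n^2q^2/\delta)$. Hence $q\le C(\log(n/\delta)+\log(e+1/\varepsilon))$, and

$$2^q\le1+Cf(\varepsilon),\qquad\text{where}\quad f(x)=\frac1{x^2}\log\frac{n\log(e+1/x)}{\delta}.\tag{1}$$

### 3.2 The active sets

**Lemma 3.1.** *For any metric, on $\mathcal E$, every level starts with*

$$\{k\ne i:g_{i,k}\le2\varepsilon\}\subseteq\mathcal A_i\subseteq\{k\ne i:g_{i,k}\le58\varepsilon\}\qquad\text{for all }i.$$

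*Consequently `ANNNet` is $\delta$-correct on $\mathcal M$.*

*Proof.* Initially $2\varepsilon$ is at least the diameter, so the inclusions hold. Suppose they hold at some level. If $i\notin U$, then $\mathcal A_i=\{i^*\}$ and they persist.

Let $i\in U$. Every $k$ has $d_{k,c(k)}\le3\varepsilon$, so $|e_{i,k}-d_{i,k}|\le7\varepsilon$. Thus $e_{i,k}-\min_je_{i,j}$ is within $14\varepsilon$ of $g_{i,k}$. Step (b) therefore keeps all $k$ with $g_{i,k}\le\varepsilon$ and none with $g_{i,k}>29\varepsilon$, as required.

In particular $i^*$ is never removed, and the loop ends once $58\varepsilon<\min_i\Delta_i$. ∎

## 4 Analysis

Proofs not given here are in the Appendix.

### 4.1 A lower bound for every dataset

Call $d'$ an *alternative* to $d$ if, for some $i$, the point $i^*$ is not a nearest neighbor of $i$ under $d'$. Let

$$\mathrm{kl}_\delta=(1-2\delta)\log\frac{1-\delta}{\delta}.$$

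This is $\Theta(\log(1/\delta))$, and it is asymptotic to $\log(1/\delta)$ as $\delta\to0$. The following is the inequality of [9], adapted to allow ties in $d'$.

**Lemma 4.1.** *Let an algorithm be $\delta$-correct on $\mathcal C\in\{\mathcal F,\mathcal M,V\}$, with $\mathbb E_d\tau<\infty$. Let $t_e$ be its expected number of queries to the pair $e$ under $d$. Under any alternative $d'\in\mathcal C$ it returns the graph of $d$ with probability at most $\delta$, and*

$$\sum_e t_e(d_e-d'_e)^2\ge2\,\mathrm{kl}_\delta.$$

In $\mathcal F$, changing the single entry $d_{i,k}$ by just over $\Delta_{i,k}$ gives an alternative. Summing the resulting bounds over ordered pairs gives $T_{\mathcal F}\ge H$.

Conversely, Garivier and Kaufmann [5] show that Gaussian best-arm identification has characteristic time at most $4\sum_a\Delta_a^{-2}$, where the best arm is assigned the smallest gap. Running their algorithm for each $i$ with confidence $\delta/n$ gives

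$$H\le T_{\mathcal F}\le4H.\tag{2}$$

**Theorem 4.2.** *Let $\mathcal X\subset V$ be tie-free. Every algorithm that is $\delta$-correct on $V$ satisfies*

$$\mathbb E_{\mathcal X}\tau\ge\max\{n/4,\ \Gamma\,\mathrm{kl}_\delta\}.$$

*The same holds for every tie-free metric and every algorithm that is $\delta$-correct on $\mathcal M$.*

*Proof.* Fix $k$ and choose $i$ with $\Delta_{i,k}=\gamma_k$. Move $k$ along the line through $i$ by a distance $h$ slightly above $\gamma_k$. Move it toward $i$ if $k\ne i^*$, and away from $i$ otherwise. For $h$ close enough to $\gamma_k$ the points remain distinct, and we obtain an alternative in $V$.

Only distances involving $k$ change, each by at most $h$. Lemma 4.1, with $h\downarrow\gamma_k$, gives $\sum_{e\ni k}t_e\ge2\gamma_k^{-2}\mathrm{kl}_\delta$. Each query involves two points, so summing over $k$ gives $\mathbb E\tau\ge\Gamma\,\mathrm{kl}_\delta$.

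The runs on the two inputs can be coupled to agree until a query involves $k$. Such a query therefore occurs with probability at least $1-2\delta\ge1/2$. Summing over $k$ gives $\mathbb E\tau\ge n/4$.

The last statement follows because every $n$-point metric embeds isometrically in $\ell_\infty^n$. ∎

### 4.2 Complexity of `ANNNet`

Call a metric *$\lambda$-regular* if it satisfies two conditions:

- **(R1)** Every ball is covered by $\lambda$ balls of half the radius.
- **(R2)** For every $v$ and $h>0$, at most $\lambda$ points $u$ satisfy both $g_{u,v}\le h$ and $d_{u,v}\ge2h$.

Taking $h$ small in (R2) shows that each point is the nearest neighbor of at most $\lambda$ others.

**Lemma 4.3.** *Every finite subset of a $D$-dimensional normed space is $5^D$-regular. A metric with $|B(v,2t)|\le c_0|B(v,t)|$ for all $v,t$ is $c_0^4$-regular.*

**Theorem 4.4.** *On a $\lambda$-regular tie-free metric, conditioned on $\mathcal E$, the expected number of queries of `ANNNet` is at most*

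$$C\lambda^{11}\Big(n\log n+\sum_kf(\gamma_k)\Big).$$

*On any tie-free metric it is at most $C\big(n^2+\sum_{i\ne k}f(\Delta_{i,k})\big)$. An interleaved version of `ANNNet` is $\delta$-correct on $\mathcal M$ and satisfies both bounds without conditioning.*

The algorithm does not know $\lambda$. Theorems 4.2 and 4.4 together give the following.

**Corollary 4.5.** *For every tie-free dataset in a $D$-dimensional normed space $V$,*

$$\Gamma\le T_V\le T_{\mathcal M}\le2^{O(D)}\,\Gamma.$$

*For every $\delta\le 1/4$, the expected cost of interleaved `ANNNet` is within a factor*

$$2^{O(D)}\log\big(n\log(e+1/\min_k\gamma_k)\big)$$

*of that of any algorithm that is $\delta$-correct on $V$, even one designed for this dataset.*

The doubling condition (R1) is not enough by itself. Appendix A.6 gives doubling metrics with $T_{\mathcal M}=\Omega(n\Gamma)$.

### 4.3 The largest possible gain from the triangle inequality

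Let $\varphi_D(n)=\sum_{j=1}^nj^{-2/D}$.

**Theorem 4.6.** *Let $V$ be a normed space of dimension $D$. Every tie-free $n$-point set in $V$ satisfies*

$$H\le C\,5^D\varphi_D(n)\,\Gamma.\tag{3}$$

*The suprema of $T_{\mathcal F}/T_{\mathcal M}$ and of $T_{\mathcal F}/T_V$ over such sets both have order*

$$\varphi_D(n)\asymp\begin{cases}1&D=1,\\ \log n&D=2,\\ n^{1-2/D}&D\ge3,\end{cases}$$

*with constants depending only on $D$.*

Inequality (3) also has consequences at fixed $\delta$. Take a planar dataset whose diameter is at most the noise level $1$. By [11], the baseline `ANN` uses $O(H\log(n/(\delta\min_k\gamma_k)))$ queries with probability $1-\delta$. By (3) and Theorem 4.2, no algorithm improves on this bound by more than a factor $O(\log n\cdot\log(n/\min_k\gamma_k))$, however the points are clustered.

This is consistent with the cluster theorems of [11]. There, one sample settles each distant pair, and the saving comes from skipping those single samples.

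### 4.4 Random datasets

**Theorem 4.7.** *Fix $D\ge2$. Let $\mathcal X$ consist of $n$ independent uniform points in a cube in Euclidean $\mathbb R^D$. As $n\to\infty$, in probability,*

$$\frac{T_{\mathcal M}}{4H}\to1\qquad\text{and}\qquad\frac{T_{\mathcal F}}{T_{\mathcal M}}\to1.$$

On such data, solving the $n$ best-arm problems separately is therefore asymptotically optimal among all algorithms valid for metrics. The cost is dominated by a few near-ties, and the proof shows that they must be paid for with disjoint sets of queries.

## 5 Conclusion

In fixed dimension, the cost of noise is governed by $\Gamma$, and the triangle inequality suffices to attain it. The resulting gain over separate best-arm problems can be polynomial only from dimension three onward, and it disappears on random data. We have not optimized the dependence on $D$. At constant $\delta$, a logarithmic factor remains between our upper and lower bounds.

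## References

[1] A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. ICML, 2006.

[2] L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.

[3] K. Clarkson. Fast algorithms for the all nearest neighbors problem. FOCS, 1983.

[4] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.

[5] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[6] D. Hardin, E. Saff. Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. *Adv. Math.*, 2005.

[7] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

[8] N. Jali, N. Karamchandani, S. Moharir. Greedy $k$-center from noisy distance samples. arXiv:2011.01973.

[9] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

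[10] R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. arXiv:1312.1277.

[11] B. Mason, A. Tripathy, R. Nowak. Learning nearest neighbor graphs from noisy distance samples. NeurIPS, 2019. arXiv:1905.13267.

[12] B. Mason, A. Tripathy, R. Nowak. Nearest neighbor search under uncertainty. UAI, 2021. arXiv:2103.05057.

[13] C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

[14] P. Vaidya. An $O(n\log n)$ algorithm for the all-nearest-neighbors problem. *Discrete Comput. Geom.*, 1989.

## Appendix

## A Proofs and technical lemmas

### A.1 Proof of Lemma 4.1

Let $G_N$ be the event that the algorithm returns the graph of $d$ within $N$ queries. By the chain rule, the relative entropy between the laws of the first $N$ steps under $d$ and $d'$ is at most $\frac12\sum_et_e(d_e-d'_e)^2$. The chain rule and Pinsker's inequality also show that $\mathbb P(G_N)$ is continuous in the distance array.

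Tie-free members are dense in each class. In $\mathcal F$ and $\mathcal M$, add generic numbers from $[\xi,2\xi]$ to the distances. In $V$, ties have measure zero because spheres do. Tie-free members close to $d'$ are still alternatives, so $\mathbb P_{d'}(G_N)\le\delta$ for all $N$.

Since $\lim_N\mathbb P_d(G_N)\ge1-\delta$, data processing completes the proof. ∎

### A.2 Proof of Lemma 4.3

*Normed spaces.* By comparing volumes, the unit ball contains at most $5^D$ points at mutual distance at least $1/2$. This gives (R1).

For (R2), suppose that distinct points $u_1=v+t_1z_1$ and $u_2=v+t_2z_2$ both qualify, where $\|z_1\|=\|z_2\|=1$ and $t_2\ge t_1\ge2h$. If $\|z_1-z_2\|<1/2$, then

$$r_{u_2}\le\|u_2-u_1\|<(t_2-t_1)+t_1/2\le t_2-h.$$

This contradicts $g_{u_2,v}\le h$. So the directions are $1/2$-separated, and there are at most $5^D$ of them.

*Bounded expansion.* Take a maximal subset of $B(v,t)$ with mutual distances above $t/2$. The balls $B(y,t/4)$ about its points are disjoint subsets of $B(v,2t)$. Each has size at least $c_0^{-4}|B(y,4t)|\ge c_0^{-4}|B(v,2t)|$. This gives (R1).

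For (R2), let $u$ be the qualifying point farthest from $v$. Then $r_u\ge d_{u,v}/2$, so all qualifying points lie in $B(u,4r_u)$. That ball has size at most $c_0^3|B(u,r_u/2)|=c_0^3$. ∎

### A.3 Proof of Theorem 4.4

We work on $\mathcal E$. At a given level, call $v$ a *center* if $c(v)=v$ after step (a). Let $W=U\cup\bigcup_{i\in U}\mathcal A_i$, with the sets taken at the start of the level. Lemma 3.1 gives three facts.

- **(F1)** If $s_i\le2\varepsilon$, then $i\in U$.
- **(F2)** If $i\in U$ and $k\in\mathcal A_i$, then $\Delta_{i,k}\le58\varepsilon$. So every $k\in W$ has $\min\{\Delta_k,\gamma_k\}\le58\varepsilon$.
- **(F3)** Two centers in $U$ are more than $\varepsilon$ apart. Otherwise the later one would have scanned and accepted the earlier one.

A set of diameter at most $\varepsilon$ with three or more points lies in $U$ by (F1). Hence, by (F3), every set of diameter at most $\varepsilon$ contains at most two centers. Applying (R1) ten times, **a ball of radius $268\varepsilon$ contains at most $2\lambda^{10}$ centers.**

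Call a pair passed to $\mathrm{Est}$ *near* if its distance is at most $268\varepsilon$, and *far* otherwise. We ignore calls with equal arguments, which cost nothing.

**Lemma A.1.** *Every call $\mathrm{Est}(u,v,\varepsilon)$ has $u\in U$, $v$ a center in $W$, and $g_{u,v}\le67\varepsilon$. At most $3\lambda^{10}|W|$ distinct pairs are used at a level.*

*Proof.* The membership claims follow from the algorithm. In step (a), $g_{u,v}\le58\varepsilon$ because $v\in\mathcal A_u$. In step (b), $u=c(i)$ and $v=c(k)$ with $g_{i,k}\le58\varepsilon$. If $u=i$, then $g_{u,v}\le61\varepsilon$. Otherwise $r_i\le3\varepsilon$, so $g_{u,v}\le d_{u,v}\le d_{i,k}+6\varepsilon\le67\varepsilon$.

Each $u$ is the first argument of at most $2\lambda^{10}$ near pairs. By (R2) with $h=67\varepsilon$, each $v$ is the second argument of at most $\lambda$ far pairs. ∎

There may be arbitrarily many levels at which one sample per pair suffices. So we also need to count distinct pairs over the whole run.

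Call $v\ne u$ a *record* of $u$ if $v$ is the earliest point of $B(u,d_{u,v})\setminus\{u\}$. In particular, $u^*$ is a record of $u$. Let $R_u$ be the number of records of $u$. The $j$th closest point is a record with probability at most $1/j$, so $\mathbb ER_u\le1+\log n$.

**Lemma A.2.** *The whole run uses at most $C\lambda^{10}\sum_u(R_u+1)$ distinct pairs.*

*Proof.* Call a level *busy* for $u$ if the interval $(\varepsilon,268\varepsilon]$ contains $s_u$ or the distance from $u$ to one of its records. At most $9(R_u+1)$ levels are busy for $u$.

Let $p$ be the earliest point of $B(u,268\varepsilon)$. We claim that at a level that is not busy for $u$, one of the following holds:

- **(A)** $s_u>268\varepsilon$;
- **(B)** $c(u)=p$, and the scan of $u$ in step (a) uses no near pair except possibly $\{u,p\}$.

Suppose (A) fails, so that $s_u\le\varepsilon$. The point $p$ is either $u$ or a record of $u$, so $d_{u,p}\le\varepsilon$. By (F1), both $u$ and $p$ lie in $U$. Every point earlier than $p$ is more than $268\varepsilon$ from $u$ and more than $267\varepsilon$ from $p$, so neither scan accepts it. Thus $p$ is a center. If $p\ne u$, then $p\in\mathcal A_u$, and the scan of $u$ stops at $p$. This proves the claim.

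*Near pairs.* Write a near pair as $\{u,v\}$ with $v$ earlier. Either it arises in the scan of $u$, or both points are centers. In each case $v$ is a center. So each level that is busy for $u$ contributes at most $2\lambda^{10}$ such pairs.

Consider any other level. In case (A), $v=u^*$. In case (B), $p\ne u$ because $v$ is earlier than $u$. Then $u$ is not a center, so the pair arises in its scan and $v=p$. Either way, $v$ is a record of $u$.

*Far pairs.* Consider a far call $\mathrm{Est}(u,v,\varepsilon)$. Each level that is busy for $v$ contributes at most $\lambda$ such pairs.

Let $\rho_v$ be the larger of $s_v$ and the distance from $v$ to the closest earlier point, with $\rho_v=\infty$ if $v$ is first. This does not depend on the level. At a level that is not busy for the center $v$, the claim gives $\rho_v>268\varepsilon$. Hence $g_{u,v}<\rho_v/4$ by Lemma A.1.

By (R2), at most $\lambda$ points $u$ in total satisfy both this inequality and $d_{u,v}\ge\rho_v/2$. Suppose instead that $d_{u,v}<\rho_v/2$. If $\rho_v=s_v$, then $u=v^*$. Otherwise $v$ is the earliest point of $B(v,2d_{u,v})\supseteq B(u,d_{u,v})$, so $v$ is a record of $u$.

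Including the initial samples, the total is at most

$$n+\lambda n+\sum_uR_u+27\lambda^{10}\sum_u(R_u+1).\qquad∎$$

We can now prove the theorem. By (1), the number of queries is at most the number of distinct pairs, plus $Cf(\varepsilon)$ for each pair used at each level $\varepsilon$. By Lemma A.2, the first part has expectation at most $C\lambda^{10}n\log n$.

The function $f$ is decreasing, and the sum of $f(\varepsilon)$ over levels $\varepsilon\ge x/58$ is at most $Cf(x)$. By Lemma A.1 and (F2), the second part is at most

$$C\lambda^{10}\sum_k\big(f(\gamma_k)+f(\Delta_k)\big)\le C\lambda^{11}\sum_kf(\gamma_k).$$

The last step uses $\Delta_k\ge\gamma_{k^*}$ and the fact that $k\mapsto k^*$ is at most $\lambda$-to-one.

On an arbitrary metric, a level uses at most $2\sum_{i\in U}|\mathcal A_i|$ pairs. The second bound of the theorem then follows from (F2) in the same way.

*Removing the conditioning.* Run independent copies $j=1,2,\dots$ with confidence parameters $\delta2^{-j}$. Give copy $j$ the time steps that are odd multiples of $2^{j-1}$, and return the first answer. By a union bound, this is $\delta$-correct.

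Let $K$ be either of the two bounds at confidence $\delta$. By Markov's inequality, copy $j$ stops within $8(j+1)K$ of its own queries with probability at least $3/4$. These events are independent, so

$$\mathbb E\tau\le\sum_{j\ge1}4^{1-j}\cdot2^j\cdot8(j+1)K\le CK.\qquad∎$$

### A.4 Proof of Theorem 4.6

Let $\lambda=5^D$. We split the terms $(i,k)$ of $H$ into three groups.

*Terms with $k=i^*$.* These sum to $\sum_i\Delta_i^{-2}\le\sum_i\gamma_{i^*}^{-2}\le\lambda\Gamma$.

*Terms with $k\ne i^*$ and $d_{i,k}\ge4\Delta_{i,k}$.* Fix $k$ and $j\ge0$. By (R2) with $h=2^{j+1}\gamma_k$, at most $\lambda$ of these terms have $\Delta_{i,k}\in[2^j\gamma_k,2^{j+1}\gamma_k)$. So the group sums to at most $\frac43\lambda\Gamma$.

*The remaining terms.* Here $\Delta_{i,k}^{-2}<16d_{i,k}^{-2}$ and $d_{i,k}\ge s_i$. Assign each unordered pair in this group to an endpoint $u$ with the smaller value of $s$. Every partner $v$ assigned to $u$ then has $s_v\ge s_u$ and $d_{u,v}\ge s_u$.

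No three of the balls in $V$ of radius $s_u/4$ about these partners share a point. Otherwise some partner $v$ would have $s_v\le s_u/2$. If the $j$th closest partner is at distance $ts_u$, then $t\ge1$, and comparing volumes gives

$$j\le2(4t+1)^D\le2(5t)^D.$$

Thus $t^{-2}\le100j^{-2/D}$. Each unordered pair occurs at most twice, so this group sums to at most

$$3200\,\varphi_D(n)\sum_us_u^{-2}\le3200\,\varphi_D(n)\sum_u\Delta_u^{-2}\le3200\,\lambda\,\varphi_D(n)\,\Gamma.$$

This proves (3). By (2) and Theorem 4.2,

$$T_{\mathcal F}/T_{\mathcal M}\le T_{\mathcal F}/T_V\le4H/\Gamma=O_D(\varphi_D(n)).$$

*A matching example.* By Auerbach's lemma, $V$ has a basis $b_1,\dots,b_D$ with

$$\max_l|a_l|\le\Big\|\sum_la_lb_l\Big\|\le\sum_l|a_l|.$$

In these coordinates, choose $m=\lfloor n/2\rfloor$ sites of $10\mathbb Z^D$ that include a full cube with $q=\lfloor m^{1/D}\rfloor$ sites per side. At each site $y$ place the points $y$ and $y+b_1$. If $n$ is odd, also place $y+3b_1$ at one site. Points of different sites are at least $7$ apart, and all gaps are at least $1$. So $\Gamma\le n$.

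Fix a site of the cube and an integer $1\le t\le(q-1)/2$. At least $t^{D-1}$ sites have largest coordinate difference exactly $10t$ from it. They lie within distance $10Dt$, and their gaps are at most their distances. For $q\ge3$ this gives

$$H\ge\frac{q^D}{100D^2}\sum_{1\le t\le(q-1)/2}t^{D-3}=\Omega_D\big(n\,\varphi_D(n)\big).$$

By (2) and Corollary 4.5, $T_{\mathcal F}/T_{\mathcal M}=\Omega_D(\varphi_D(n))$. If $q<3$, then $n$ is bounded in terms of $D$, and $T_{\mathcal F}/T_{\mathcal M}\ge1$ suffices. ∎

### A.5 Proof of Theorem 4.7

By (2), it suffices to show that $T_{\mathcal M}\ge(4-o(1))H$ with probability tending to one. The lower bound below scales in the same way as $H$, so we take the cube to have volume $n$. Set

$$\ell=\log n,\quad\eta=n^{-0.9},\quad\zeta=n^{-0.2},\quad\theta=n^{-0.3},\quad\alpha=\tfrac1{20D}.$$

Constants may now depend on $D$, and $\tilde O$ hides powers of $\log n$. A ball of radius $\ell$ about a point of the cube meets the cube in volume $\Omega(\log^2n)$. So with probability tending to one, $s_i\le\ell$ for all $i$.

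A *near-tie* is a triple $(i,a,b)$ of distinct points with $d_{i,a},d_{i,b}\le2\ell$ and $|d_{i,a}-d_{i,b}|\le\eta$. Its *apex* is $i$, and its *legs* are the segments $ia$ and $ib$.

**Lemma A.3.** *With probability tending to one, all of the following hold.*

1. *All three sides of every near-tie are longer than $\zeta$.*
2. *Two near-ties are disjoint unless they coincide up to swapping $a$ and $b$.*
3. *The lines through legs of disjoint near-ties make angles greater than $\theta$.*
4. *The terms of $H$ with $\Delta_{i,k}>\eta$ sum to at most $n^{2-2\alpha}$.*
5. *Some $i$ has $\Delta_i\le n^{-1+\alpha/2}$.*

*Proof.* Parts 1–4 use Markov's inequality. The expected number of configurations of a given type is at most $n$ times the largest volume available to the other points once the first is placed. For a near-tie, $a$ ranges over volume $\tilde O(1)$, and then $b$ ranges over a shell of volume $\tilde O(\eta)$. So the expected number of near-ties is $\tilde O(n\eta)$.

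(1) The expected number with a leg of length at most $\zeta$ is $\tilde O(n\eta\zeta^D)$. A sphere meets a ball of radius $\zeta$ in area $O(\zeta^{D-1})$, so the expected number with $d_{a,b}\le\zeta$ is $\tilde O(n\eta\zeta^{D-1})$. Both are $o(1)$.

(2) We count overlapping pairs of near-ties that satisfy part 1. There are three cases.

- The second near-tie has a new point that is not its apex. Placed last, this point lies in a shell of volume $\tilde O(\eta)$. Any other new point has volume $\tilde O(1)$ available.
- Its only new point is its apex. The squared distances from the apex to the two ends differ by at most $4\ell\eta$. So it lies in a slab of width at most $4\ell\eta/\zeta$, and has volume $\tilde O(\eta/\zeta)$ available.
- The two near-ties have the same points but different apexes $i,i'$. The third point is at distance $d_{i,i'}\pm\eta$ from both. Its coordinate along the line $ii'$ and its distance from that line are each confined to an interval of length $O(\eta)$. It has volume $\tilde O(\eta^2)$ available.

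In every case the expected count is $\tilde O(n\eta^2/\zeta)=o(1)$.

(3) The expected number of violations is $\tilde O((n\eta)^2\theta^{D-1})=o(1)$.

(4) The term with $k=i^*$ equals the term of the second nearest neighbor. Up to a factor two, we may therefore restrict to $k\ne i^*$, and we may assume $r_i\le\ell$. Condition on all points except $k$. On the event $k\ne i^*$, these points determine $r_i$. So the expected contribution of $(i,k)$ is at most

$$\frac{O(1)}n\int_\eta^{\sqrt D\,n^{1/D}}\frac{(\ell+t)^{D-1}}{t^2}\,dt=\frac1n\,\tilde O\big(\eta^{-1}+n^{1-2/D}\big).$$

The sum over pairs is $\tilde O(n^{1.9}+n^{2-2/D})=o(n^{2-2\alpha})$.

(5) Take $(1-o(1))n$ disjoint unit subcubes. The expected fraction containing exactly three points tends to $e^{-1}/6$. By the bounded differences inequality, $\Omega(n)$ of them do so with probability tending to one. Given which subcube contains each point, these triples are independent and uniform.

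Put $\xi=n^{-1+\alpha/2}$. With probability $\Omega(\xi)$, a triple has one point $i$ within $0.01$ of the center of its subcube, a second at distance in $[0.1,0.2]$ from $i$, and a third farther from $i$ by at most $\xi$. Then $\Delta_i\le\xi$. Since $n\xi\to\infty$, the claim follows. ∎

Assume these events, and let $S=\{i:\Delta_i\le\eta\}$. Each $i\in S$ forms a near-tie with $a=i^*$ and its second nearest neighbor $b$. By part 2, these triples are disjoint, and $a,b$ are the only points $k$ with $\Delta_{i,k}\le\eta$. Parts 4 and 5 now give

$$H=(2+o(1))\sum_{i\in S}\Delta_i^{-2}.\tag{4}$$

Fix $\beta\in(1/2,1)$. For each $i\in S$ we build an alternative as follows. Put $h=\beta\Delta_i$. In the complete graph weighted by $d$, lengthen $\{i,a\}$ by $h$ and shorten $\{i,b\}$ by $h$. All weights stay positive. Let $d'$ be the shortest-path metric.

A simple path uses the shortened edge at most once, so $|d'-d|\le h$ on every pair. Since $2h>\Delta_i$, the edge $\{i,b\}$ is now the unique lightest edge at $i$. Thus $b$ is the unique nearest neighbor of $i$ under $d'$, and $d'$ is an alternative.

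Let $E_i$ be the set of pairs whose distance changes. If $\{u,v\}\in E_i$ is not $\{i,a\}$, then its new shortest path uses the shortened edge. After swapping $u$ and $v$ if necessary,

$$d_{u,i}+d_{i,b}-h+d_{b,v}<d_{u,v}.$$

Let $\psi$ be the angle between the vectors from $u$ to $v$ and from $i$ to $b$. Projecting onto the line $uv$ gives

$$d_{u,v}\le d_{u,i}+d_{i,b}\cos\psi+d_{b,v}.$$

Therefore $1-\cos\psi<h/d_{i,b}\le\eta/\zeta=n^{-0.7}$, and $\psi<\theta/2$ for large $n$.

So the line through any pair in $E_i$ is within angle $\theta/2$ of a leg of $(i,a,b)$. By part 3, the sets $E_i$ for $i\in S$ are pairwise disjoint. Lemma 4.1 gives

$$\sum_{e\in E_i}t_e\ge\frac{2\,\mathrm{kl}_\delta}{\beta^2\Delta_i^2}.$$

Sum over $i\in S$, let $\beta\downarrow1/2$, and apply (4):

$$T_{\mathcal M}\ge8\sum_{i\in S}\Delta_i^{-2}=(4-o(1))H.\qquad∎$$

### A.6 Doubling alone is not enough

This example adapts a noiseless construction of Har-Peled and Mendel [7]. On points $a,b,y_1,\dots,y_{n-2}$ set

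$$d_{a,b}=1,\qquad d_{y_j,a}=4^j,\qquad d_{y_j,b}=4^j+\sigma_j,\qquad d_{y_j,y_l}=4^j+4^l/2\quad(l<j).$$

Whenever all $|\sigma_j|\le1/2$, the longest side of each triangle is at most the sum of the other two, so $d$ is a metric. Its distances are between $1$ and $3/2$ times those of the points $0,1,4,16,\dots$ on the line. Hence (R1) holds with an absolute constant.

Take all $\sigma_j=\Delta\in(0,1/2]$. Then $\gamma_a=\gamma_b=\Delta$ and $\gamma_{y_j}\ge4^j/2$, so $\Gamma\le2\Delta^{-2}+1$. Reversing the sign of one $\sigma_j$ gives an alternative that differs in a single distance, by $2\Delta$. Lemma 4.1 therefore gives

$$T_{\mathcal M}\ge\frac{n-2}{2\Delta^2}=\Omega(n\Gamma).$$
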